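\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp error bounds for a fixed point learning algorithm\\ for semi linear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fixed point algorithm of Chan-Wai-Nam, Mikael and Warin trains a neural network against a Feynman--Kac operator built from $n$ samples that are drawn only once. We consider bounded Lipschitz drivers depending on the solution and on its gradient. In dimension $d\ge3$, we show that the largest squared error compatible with a loss below $\delta$ is of exact order $\delta+(\delta/n)^{2/(d+2)}+d/n$, with an extra factor $\log n$ in the last term when the random times are exponential. The bound holds for all networks at once, and its constants do not depend on $d$. A modified loss built on the same samples removes the middle term.
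\end{abstract}

\section{Introduction}

We study the approximation by neural networks of the solution of
\begin{equation}\label{eq:pde}
-\partial_tu-\mathcal Lu=f(t,x,u,Du)\quad\text{on }Q:=[0,T)\times\R^d,\qquad u(T,\cdot)=g,
\end{equation}
where $\mathcal Lu=\frac12\mathrm{Tr}(\sigma\sigma^\top D^2u)+\mu\cdot Du$ generates the diffusion
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^t\mu(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dW_s .
\end{equation}
When $d$ is large there is usually no reference solution, and the user only sees the value of a loss function. One then needs to know what a small loss says about the error.

Chan-Wai-Nam, Mikael and Warin \cite{CMW} write $(u,Du)$ as the fixed point of a Feynman--Kac operator with Malliavin weights. They replace the expectation in this operator by an average over $n$ inner samples, which are \emph{frozen}: the same samples serve at every point and at every iteration. They then minimize the mean square residual. Their Proposition~4.6 states that the loss can be made small. Their Proposition~4.7 shows that a vanishing loss implies convergence, under four restrictions: the driver does not depend on $Du$, its Lipschitz constant is small, $\mu$ and $\sigma$ are constant, and the inner expectation is exact. Because of the last restriction, the result does not concern the loss that is minimized in practice.

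Three lines of work are close to this question.
\begin{itemize}
\item \emph{Estimates with exact expectations.} The Picard map of a Lipschitz BSDE contracts in weighted norms \cite{EPQ}. This classical argument is enough to lift the first two restrictions when the inner expectation is exact (Lemma~\ref{lem:exact} below, for which we claim no novelty). A posteriori estimates for BSDE solvers are given in \cite{BS,HL}, and deep backward schemes are analysed in \cite{HPW,GPW}.
\item \emph{Other fixed point methods.} Deep Picard iteration \cite{HHLZ} regresses on labels computed with new samples at each point. Gobet, Richou and Shardul \cite{GRS} prove $L^p$ contraction estimates for the infinite horizon operator and a convergence result for a neural Picard scheme in the contracting regime. They also test a direct scheme numerically. Without networks, \cite{BDFJK} computes point values for gradient dependent drivers at polynomial cost.
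\item \emph{Frozen samples in stochastic control.} Limit theorems for sample average approximations are proved in \cite{MS,CIM}. They describe the exact solution of the empirical Bellman equation, whereas we must control every function whose residual is small in mean square.
\end{itemize}
We know of no earlier estimate relating the frozen loss to the error. The difficulty is that the network depends on the samples, so the frozen average is not an unbiased estimator along it. Uniform laws of large numbers would require a bound on the size of the network.

The contributions of this paper are:
\begin{itemize}
\item an error bound for the frozen loss, with any Lipschitz constant in $(u,Du)$, any maturity, no restriction on the network and constants independent of $d$ (Theorem~\ref{th:main});
\item a matching lower bound for $d\ge3$, which shows that this loss certifies a small error only if the ratio of $n$ to the loss is exponential in $d$ (Theorem~\ref{th:main});
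\item a second loss, using the same samples, for which about $d/\eps$ samples certify a squared error $\eps$ (Proposition~\ref{prop:second});
\item a convergence result, without rate, in which all four restrictions are lifted (Proposition~\ref{prop:var}).
\end{itemize}

\section{The existing fixed point algorithm}\label{sec:algo}

We recall the algorithm of \cite[Section 4]{CMW} for constant $\mu$ and constant invertible $\sigma$. The substitution $x\mapsto x_0+\mu t+\sigma x$ reduces the problem to $X=W$. It changes the Lipschitz constants and the loss by factors depending only on the operator norms of $\sigma$ and $\sigma^{-1}$.

Points of $Q$ are written $p=(t,x)$, and $|\cdot|$ is the Euclidean norm. All functions on $Q$ are Borel and are \emph{extended by zero} to $t\ge T$. For $U:Q\to\R^{1+d}$, a candidate for $(u,Du)$, put $f_U(p)=f(p,U(p))$ on $Q$.

Let $\rho(s)=\lambda^\alpha s^{\alpha-1}e^{-\lambda s}/\Gamma(\alpha)$ with $\lambda>0$ and $0<\alpha\le1$, and let $\overline F(s)=\int_s^\infty\rho$. The analysis in \cite{CMW} takes $\alpha<1$ and the experiments take $\alpha=1$. The inner samples are i.i.d.\ pairs $(\tau_i,B^i)$, where $\tau_i$ has density $\rho$ and $B^i$ is a continuous process, independent of $\tau_i$, with $B^i_s\sim N(0,sI_d)$. Thus $B^i$ may be a Brownian motion, or $\sqrt s$ times one Gaussian vector. For $\omega=\pm1$ set
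\[
\xi_i=\frac{B^i_{\tau_i}}{\sqrt{\tau_i}},\qquad
w_i=\frac{\one_{\tau_i<T}}{\sqrt{\tau_i}\,\rho(\tau_i)},\qquad
S_i^\omega=(\tau_i,\omega\sqrt{\tau_i}\,\xi_i).
\]
The vector $\xi_i$ is standard Gaussian and independent of $\tau_i$. The antithetic contributions of sample $i$ are
\begin{align}
G_i(t,x)&=\frac{\one_{\tau_i\ge T-t}}{2\overline F(T-t)}\sum_{\omega=\pm1}g(x+\omega B^i_{T-t})\Big(1,\frac{\omega B^i_{T-t}}{T-t}\Big),\label{eq:G}\\
A_i\varphi(p)&=\frac{w_i}2\sum_{\omega=\pm1}\varphi(p+S_i^\omega)\,(\sqrt{\tau_i},\omega\xi_i).\label{eq:A}
\end{align}
The exact operator and the frozen operator are
\begin{equation}\label{eq:T}
\Tc U(p)=\E\big[G_1(p)+A_1f_U(p)\big],\qquad \Tc_nU=\frac1n\sum_{i=1}^n\big(G_i+A_if_U\big).
\end{equation}
Let $\nu$ be the law of $(\zeta,X_\zeta)$, with $\zeta$ uniform on $[0,T]$ and independent of $X$. We write $\nu(\psi)=\int\psi\,d\nu$, and $\|\cdot\|$ for the norm of $L^2(\nu)$. The algorithm applies a stochastic gradient method to
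\begin{equation}\label{eq:loss}
\ell_n(U)=\|U-\Tc_nU\|^2 .
\end{equation}
This loss is random through the inner samples only.

We denote by $\Nc$ the set of sigmoid networks $\R^{1+d}\to\R^{1+d}$ with one hidden layer of any width. The only property we use is that $\Nc$ is dense in $L^2(\nu)$ \cite[Theorem 1]{Hor}.

\section{Error bounds with frozen samples}

\subsection{Assumptions and the exact operator}

\begin{assumption}\label{ass:const}
The coefficients are constant and normalized so that $X=W$.
\end{assumption}

\begin{assumption}\label{ass:lip}
There is $K>0$ such that $|f|\le K$, $|g|\le K$, $g$ is $K$-Lipschitz, and
\[
|f(p,a)-f(p,a')|\le K|a-a'|\qquad\text{for all }p\in Q,\ a,a'\in\R^{1+d}.
\]
\end{assumption}
No regularity of $f$ in $p$ is required. The bounds on $f$ and $g$ are assumed in \cite{CMW}, and the Lipschitz property of $g$ is used in the proof of Proposition~4.6 there. Under these two assumptions, $C$ and $c$ denote positive constants that \emph{depend only on $K,T,\alpha,\lambda$} and may change from line to line.

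\begin{lemma}\label{lem:exact}
Under Assumptions \ref{ass:const} and \ref{ass:lip}, $\Tc$ has a unique bounded fixed point $U^*$. It satisfies $|U^*|\le C$, and $c\|U-U^*\|\le\|U-\Tc U\|\le C\|U-U^*\|$ for all $U\in L^2(\nu)$.
\end{lemma}

If \eqref{eq:pde} has a classical solution $u$ of polynomial growth, as assumed in \cite{CMW}, then the Feynman--Kac formula and differentiation of the heat kernel give $\Tc(u,Du)=(u,Du)$. Since $\Tc$ takes its values in bounded functions, $U^*=(u,Du)$. In general $U^*$ is the mild solution together with its gradient.

\subsection{A first loss: the original one}

For $0<\delta\le1$, the worst squared error left possible by a loss below $\delta$, capped at one, is
\[
\Ec_n(\delta)=1\wedge\sup\big\{\|U-U^*\|^2:\ U\in\Nc,\ \ell_n(U)<\delta\big\}.
\]
The supremum is taken after the samples are drawn, so it covers every training procedure. Set
\[
d_*=\max(d,3),\qquad \eps_n=\frac{d\,\kappa_n}{n},\qquad
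\kappa_n=\begin{cases}1&\text{if }\alpha<1,\\ \log(en)&\text{if }\alpha=1.\end{cases}
\]
Our main result is proved in Sections \ref{app:upper} and \ref{app:lower}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:const} and \ref{ass:lip} hold, and let $d,n\ge1$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] Almost surely $\inf_\Nc\ell_n=0$, and $\Ec_n(\delta)$ is unchanged if $\Nc$ is replaced by the set of all Borel functions.
\item[(ii)] We have
\begin{equation}\label{eq:upper}
\E\,\Ec_n(\delta)\le C\Big(\delta+\Big(\frac\delta n\Big)^{\frac2{d_*+2}}+\eps_n\Big).
\end{equation}
\item[(iii)] If $d\ge3$, there is a smooth driver satisfying Assumption \ref{ass:lip} for which, with $g=0$,
\begin{equation}\label{eq:lower}
\E\,\Ec_n(\delta)\ge c\min\Big(1,\ \delta+\Big(\frac\delta n\Big)^{\frac2{d+2}}+\eps_n\Big).
\end{equation}
This driver may depend on $(d,n,\delta)$. The single driver $f(p,y,z)=K\tanh y$ gives $\E\,\Ec_n(\delta)\ge c(\delta/n)^{2/(d+2)}$ for all $d,n,\delta$.
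\end{enumerate}
\end{theorem}

By (i), the upper bound applies to every architecture. In particular it applies when the last $d$ components are obtained from the first by automatic differentiation. By (ii), if $n\to\infty$ and the trained networks $U_n$ satisfy $\ell_n(U_n)\to0$ in probability, then $\|U_n-U^*\|\to0$ in probability. By (iii), a guarantee $\E\,\Ec_n(\delta)\le\eps$ requires $n/\delta\ge(c/\eps)^{(d+2)/2}$, even for an equation whose solution is zero.

\begin{remark}\label{rem:post}
The post-processing step of \cite{CMW} evaluates $\Tc U(0,0)$ with many new samples. The first component of $\Tc U(0,0)-U^*(0,0)$ equals $T\nu(f_U-f_{U^*})$, so it is at most $KT\|U-U^*\|$ in absolute value. This step does not remove the dependence on the dimension: for the function built in Section \ref{app:lower} with the driver $K\tanh y$, the expected error after post-processing is at least $c(\delta/n)^{2/(d+2)}$.
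\end{remark}

\subsection{A second loss}

The middle term of \eqref{eq:upper} has a simple origin. The operator $\Tc_n$ reads $U$ near the points $S_i^\omega$, and small neighbourhoods of these points have almost no mass under $\nu$. A network can be wrong there at almost no cost. We therefore also measure the residual at the points that the frozen operator visits. The same principle underlies $L^p$ bounds in approximate dynamic programming \cite{Mun}.

Let $n\ge d$ and set
\[
\theta=\sqrt{n/d},\qquad b_i=w_i\one_{w_i\le\theta},\qquad \Lambda_0=(T+9)(1+2\sqrt T),\qquad L=1+12K^2\Lambda_0 .
\]
Let $I_k$ be the set of ordered $k$-tuples $\bi=(i_1,\dots,i_k)$ of \emph{distinct} elements of $\{1,\dots,n\}$. With $b_\bi=b_{i_1}\cdots b_{i_k}$, define finite measures on $Q$ by
\[
\nu_\bi(\psi)=\frac{b_\bi}{2^k}\sum_{\omega\in\{\pm1\}^k}\int\psi\big(p+S_{i_1}^{\omega_1}+\dots+S_{i_k}^{\omega_k}\big)\,\nu(dp),
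\qquad
\pi_n=\sum_{k=1}^n\Big(\frac Ln\Big)^k\sum_{\bi\in I_k}\nu_\bi .
\]
For the empty tuple, $\nu_\emptyset=\nu$. The second loss is
\begin{equation}\label{eq:loss2}
\widetilde\ell_n(U)=\int_Q|U-\Tc_nU|^2\,d(\nu+\pi_n).
\end{equation}
It can be sampled along a random walk. Draw $p_0$ from $\nu$. To pass from $p_{k-1}$ to $p_k$, add $S_i^\omega$, where $i$ is drawn with probability proportional to $b_i$ and $\omega$ is a uniform sign. Kill the walk when it leaves $Q$ or draws an index for the second time. With $\bar b=\frac1n\sum_ib_i$, the sum of $(L\bar b)^k|U-\Tc_nU|^2(p_k)$ over the points visited before killing has mean $\widetilde\ell_n(U)$.

\begin{proposition}\label{prop:second}
Let Assumptions \ref{ass:const} and \ref{ass:lip} hold and let $n\ge d$. There are an event $\Omega_n$ and a random variable $Z_n\ge0$, with $\Pb(\Omega_n^c)+\E Z_n\le C\eps_n$, such that on $\Omega_n$
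\begin{equation}\label{eq:second}
\|U-U^*\|^2\le3\widetilde\ell_n(U)+3Z_n\qquad\text{simultaneously for all }U.
\end{equation}
Conversely, for every deterministic $U$,
\begin{equation}\label{eq:converse}
\E\big[\ell_n(U)\one_{\Omega_n}\big]\le\E\big[\widetilde\ell_n(U)\one_{\Omega_n}\big]\le C\big(\|U-U^*\|^2+\eps_n\big).
\end{equation}
Consequently, if $\mathcal F$ is any deterministic class of functions and the random function $\widehat U$ satisfies $\widetilde\ell_n(\widehat U)\le\inf_{\mathcal F}\widetilde\ell_n+\delta$, then
\begin{equation}\label{eq:oracle}
\E\big[1\wedge\|\widehat U-U^*\|^2\big]\le C\Big(\inf_{U\in\mathcal F}\|U-U^*\|^2+\delta+\eps_n\Big).
\end{equation}
\end{proposition}
No measure of the size of $\mathcal F$ appears in \eqref{eq:oracle}. The proof is in Section \ref{app:second}.

\subsection{Non constant coefficients}

\begin{assumption}\label{ass:var}
The functions $\mu$ and $\sigma$ are smooth on $\R^{1+d}$ and bounded together with their derivatives of each order. The matrix $\sigma$ is invertible and $\sigma^{-1}$ is bounded.
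\end{assumption}
Here the $B^i$ are Brownian motions. For $p=(t,x)$, let $\Phi^i_s(p)=(t+s,X^i_s)$, where $X^i_0=x$ and $dX^i_s=\mu(\Phi^i_s)\,ds+\sigma(\Phi^i_s)\,dB^i_s$. The Bismut--Elworthy--Li weight is
\[
N^i_s(p)=\frac1s\int_0^s\big(\sigma(\Phi^i_r)^{-1}\partial_xX^i_r\big)^\top dB^i_r .
\]
It is centred, and $D_x\E\varphi(X^i_s)=\E[\varphi(X_s^i)N_s^i]$ for bounded continuous $\varphi$ \cite{EL}. We keep \eqref{eq:T} and \eqref{eq:loss}, and replace \eqref{eq:G} and \eqref{eq:A} by
\begin{align*}
G_i(p)&=\frac{\one_{\tau_i\ge T-t}}{\overline F(T-t)}\Big(g(X^i_{T-t}),\ \big(g(X^i_{T-t})-g(x)\big)N^i_{T-t}(p)\Big),\\
A_i\varphi(p)&=w_i\,\varphi(\Phi^i_{\tau_i}(p))\,H_i(p),\qquad H_i(p)=\sqrt{\tau_i}\,\big(1,N^i_{\tau_i}(p)\big).
\end{align*}
The control variate $g(x)$ is the one used in \cite{HHLZ}. As before, a classical solution of polynomial growth gives a bounded fixed point $(u,Du)$ of $\Tc$.

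\begin{proposition}\label{prop:var}
Under Assumptions \ref{ass:lip} and \ref{ass:var}, $\Tc$ has a unique bounded fixed point $U^*$. There are a constant $C$, which may now depend on $d,\mu,\sigma$, and random variables $o_n\to0$ almost surely, such that almost surely, for all $n$ and all square integrable $U$,
\[
C^{-1}\|U-U^*\|^2-o_n\le\ell_n(U)\le C\|U-U^*\|^2+o_n .
\]
In particular, almost surely, a sequence of networks $U_n$ converges to $U^*$ in $L^2(\nu)$ if and only if $\ell_n(U_n)\to0$.
\end{proposition}
The proof is in Section \ref{app:var}.

\section{Discussion}

\paragraph{The original loss.} On the basis of their experiments, the authors of \cite{CMW} regard the loss as a fairly reliable indicator of accuracy. Theorem~\ref{th:main} confirms this in fixed dimension as $n\to\infty$. It also shows that no such guarantee holds uniformly over networks in high dimension: if $n/\delta\le e^d$, the expected worst error stays above a constant. The lower bound allows networks of any size, and does not say that gradient descent finds the bad ones. For $d\le2$ we do not claim that the exponent in \eqref{eq:upper} is optimal.

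\paragraph{The second loss.} Proposition~\ref{prop:second} shows that the frozen samples carry enough information, and that the obstruction comes from the points where the residual is tested. The constants grow quickly with $K$ and $T$, and we have not tested this loss numerically. Our results treat the outer integral as exact and do not address the cost of the minimization. With non constant coefficients they assume exact simulation of the diffusion.

\paragraph{Special cases.} The bound on $f$ cannot be dropped from Theorem~\ref{th:main}; see the end of the second example in Section~\ref{app:lower}. The gradient part of the loss cannot be dropped either, as it is in the variant called C~bis in \cite{CMW}. Take $d=1$, $g=0$ and $f=K\min(1,|z|)$, so that $u=0$, and let $u_m=\frac{2K}\pi(T-t)+\frac1m\sin(mx)$. The first component of $\Tc(u_m,Du_m)$ is $K\int_0^{T-t}\E|\cos(m(x+W_s))|\,ds$, which converges boundedly to $\frac{2K}\pi(T-t)$. The exact loss on the first component thus tends to zero, although $u_m$ does not tend to $u$.

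\appendix
\section{Supplementary material}

\subsection{Some preliminary estimates}

For a measure $m$, a vector valued function $h$ and a scalar function $\varphi$, the Cauchy--Schwarz inequality applied in each direction gives
\begin{equation}\label{eq:cs}
\Big|\int\varphi h\,dm\Big|^2\le\Big\|\int hh^\top dm\Big\|_\op\int\varphi^2dm .
\end{equation}
If $h=(\sqrt s,\pm\xi)$ with $s\le T$, the operator norm is at most $T\,m(1)+\|\int\xi\xi^\top dm\|_\op$.

We use two Gaussian inequalities \cite[Propositions 10.3 and 10.1]{HMT}. First, if $\Psi$ is an $M$-Lipschitz function of a standard Gaussian vector, then for $r>0$
\begin{equation}\label{eq:conc}
\Pb(\Psi>\E\Psi+r)\le e^{-r^2/(2M^2)},\qquad\text{and hence}\qquad\E|\Psi-\E\Psi|^4\le16M^4 .
\end{equation}
Second, for numbers $a_i\ge0$, the variable $\Psi=\|\sum_ia_i\xi_i\xi_i^\top\|_\op^{1/2}$ is the operator norm of the matrix with columns $\sqrt{a_i}\,\xi_i$. It is $(\max_ia_i)^{1/2}$-Lipschitz in $(\xi_i)_i$, and the Chevet--Gordon inequality reads
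\begin{equation}\label{eq:gordon}
\E\Psi\le\Big(\sum_ia_i\Big)^{1/2}+\big(d\max_ia_i\big)^{1/2}.
\end{equation}

\paragraph{The weights.} We have $\E[w_1\psi(\tau_1)]=\int_0^Ts^{-1/2}\psi(s)\,ds$. On $(0,T]$ we have $cs^{\alpha-1}\le\rho(s)\le Cs^{\alpha-1}$, so $w_1\le C\tau_1^{-1/2}$. If $\alpha<1$, then $\E w_1^2\le C\int_0^Ts^{-\alpha}ds\le C$. If $\alpha=1$, then $\Pb(w_1>r)\le\Pb(\tau_1<Cr^{-2})\le Cr^{-2}$. In both cases,
\begin{equation}\label{eq:w}
\Pb(w_1>r)\le Cr^{-2},\qquad \E[w_1\one_{w_1>n}]\le C/n,\qquad \E[w_1^2\one_{w_1\le n}]\le C\kappa_n .
\end{equation}
We also use Dirichlet's integral: for $a>0$,
\begin{equation}\label{eq:dir}
\int_{s_j>0,\ s_1+\dots+s_k<T}\ \prod_{j=1}^ks_j^{a-1}\,ds=\frac{(\Gamma(a)T^a)^k}{\Gamma(1+ka)} .
\end{equation}
Its value for $a=1/2$ is denoted by $c_k$, with $c_0=1$. Since $b_i\le w_i$, and since $W_t$ plus an independent $N(0,sI_d)$ vector has the law of $W_{t+s}$, every deterministic $\psi\ge0$ satisfies
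\begin{equation}\label{eq:mean}
\E\,\nu_\bi(\psi)\le c_k\,\nu(\psi)\quad(\bi\in I_k),\qquad \E\,\pi_n(\psi)\le\sum_{k\ge1}L^kc_k\,\nu(\psi)\le C\nu(\psi).
\end{equation}

\paragraph{The terminal term.} Let $s=T-t$ and $\xi=B^i_s/\sqrt s$. The last $d$ components of $G_i(t,x)$ are $\one_{\tau_i\ge s}\,\xi\,\Psi(\xi)/\overline F(s)$, where
\[
\Psi(\xi)=\frac{g(x+\sqrt s\,\xi)-g(x-\sqrt s\,\xi)}{2\sqrt s}
\]
is odd and $K$-Lipschitz. Thus $|\Psi(\xi)|\le K|\xi|$, and $\E\Psi^4\le16K^4$ by \eqref{eq:conc}. With $\E|\xi|^4\le3d^2$ and \eqref{eq:cs}, this gives
\begin{equation}\label{eq:Gb}
|G_i(t,x)|\le\overline G_i(t):=C\Big(1+\frac{|B^i_{T-t}|^2}{T-t}\Big),\qquad \E|G_i(p)|^2\le Cd,\qquad|\E G_i(p)|\le C .
\end{equation}

\subsection{Demonstration of Lemma \ref{lem:exact}}\label{app:exact}

Let $P\psi(t,x)=\int_0^{T-t}s^{-1/2}\,\E\psi(t+s,x+W_s)\,ds$. By \eqref{eq:cs},
\[
|\E A_1\varphi|^2\le2\sqrt T(T+1)\,P(\varphi^2).
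\]
With \eqref{eq:Gb}, this shows that $|\Tc U|\le C$ for every $U$. For $\beta>0$ let $\nu^\beta=e^{\beta t}\nu$. The Markov property and $\int_0^\infty s^{-1/2}e^{-\beta s}ds=\sqrt{\pi/\beta}$ give, for $\psi\ge0$,
\begin{equation}\label{eq:beta}
\nu^\beta(P\psi)\le\sqrt{\pi/\beta}\;\nu^\beta(\psi),\qquad\sup_Qe^{\beta t}P\psi\le\sqrt{\pi/\beta}\,\sup_Qe^{\beta t}\psi .
\end{equation}
Choose $\beta$ with $2\sqrt T(T+1)K^2\sqrt{\pi/\beta}=1/4$. Then $\Tc$ is $\frac12$-Lipschitz for the norm $\sup_Qe^{\beta t/2}|U|$, which gives existence and uniqueness of $U^*$. It is also $\frac12$-Lipschitz for the norm $\|\cdot\|_\beta$ of $L^2(\nu^\beta)$. Hence $\frac12\|U-U^*\|_\beta\le\|U-\Tc U\|_\beta\le\frac32\|U-U^*\|_\beta$. We conclude with $\|\cdot\|\le\|\cdot\|_\beta\le e^{\beta T/2}\|\cdot\|$. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:second}}\label{app:second}

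A point reached after $k$ frozen steps depends on $k$ samples only, and the other $n-k$ samples are independent of it. This is a decoupling of leave-one-out type; see \cite{AKY} for an argument of this family for empirical Bellman equations. Note that $1\le\theta\le n$.

\paragraph{Step 1: the event $\Omega_n$.} Define
\[
\Lambda=T\bar b+\Big\|\frac1n\sum_{i=1}^nb_i\xi_i\xi_i^\top\Big\|_\op,\qquad
\Omega_n=\Big\{\max_{i\le n}w_i\le n,\ \Lambda\le\Lambda_0\Big\}.
\]
By \eqref{eq:w}, $\Pb(\max_iw_i>n)\le C/n$. Moreover $\E\bar b\le2\sqrt T$ and $\mathrm{Var}\,\bar b\le C\kappa_n/n$, so $\Pb(\bar b>1+2\sqrt T)\le C\kappa_n/n$.

Condition on the $\tau_i$ and apply \eqref{eq:conc} and \eqref{eq:gordon} with $a_i=b_i/n\le(nd)^{-1/2}\le1/d$. The operator norm in $\Lambda$ exceeds $(\bar b^{1/2}+2)^2$ with probability at most $e^{-\sqrt{nd}/2}\le C/n$. When $\bar b\le1+2\sqrt T$, we have $(\bar b^{1/2}+2)^2\le9(1+2\sqrt T)$. Therefore $\Pb(\Omega_n^c)\le C\eps_n$.

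\paragraph{Step 2: samples with a large weight.} Let $\Hc=\{i\le n:\theta<w_i\le n\}$ and define $R\ge0$ by
\[
R^2=\frac{4K^2}{n^2}\Big(T|\Hc|+\Big\|\sum_{i\in\Hc}\xi_i\xi_i^\top\Big\|_\op\Big)\sum_{i\in\Hc}w_i^2 .
\]
Inequality \eqref{eq:cs}, with mass $1/2$ on each pair $(i,\omega)$, shows that
\begin{equation}\label{eq:heavy}
\Big|\frac1n\sum_{i\in\Hc}A_i\varphi\Big|\le R\qquad\text{whenever }|\varphi|\le2K .
\end{equation}
Given the $\tau_i$, the operator norm in $R^2$ has mean at most $C(d+|\Hc|)$, by \eqref{eq:conc} and \eqref{eq:gordon}. Independence and \eqref{eq:w} then give
\begin{equation}\label{eq:R}
\E R^2\le\frac Cn\big(d+1+n\Pb(w_1>\theta)\big)\,\E[w_1^2\one_{w_1\le n}]\le C\eps_n ,
\end{equation}
because $n\theta^{-2}=d$.

\paragraph{Step 3: an inequality valid for all $U$.} Put $Y_j=G_j+\one_{w_j\le n}A_jf_{U^*}-U^*$. For $\bi\in I_k$, $0\le k\le n$, define
\[
\eta_\bi(p)=\Big|\frac1n\sum_{j=1}^nY_j(p)\Big|+R+\frac{2K\theta}n\sum_{j\in\bi}\big(\sqrt T+|\xi_j|\big),
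\qquad
Z_n=\sum_{k=0}^n\Big(\frac Ln\Big)^k\sum_{\bi\in I_k}\nu_\bi(\eta_\bi^2).
\]
These quantities do not involve $U$. Now fix an outcome in $\Omega_n$ and any function $U$. Write
\[
V=U-U^*,\qquad r=U-\Tc_nU,\qquad\varphi=f_U-f_{U^*}.
\]
Then $\varphi^2\le4K^2(1\wedge|V|^2)$ and
\[
V-r=\frac1n\sum_{j=1}^nY_j+\frac1n\sum_{j=1}^nA_j\varphi .
\]
Fix $\bi$ and split the last sum into three parts. The indices in $\Hc$ are handled by \eqref{eq:heavy}. All other indices satisfy $w_j=b_j\le\theta$. Those among them that occur in $\bi$ contribute at most the last term of $\eta_\bi$. For the remaining ones we use \eqref{eq:cs} with mass $b_j/(2n)$ on $(j,\omega)$; the operator norm is then at most $\Lambda\le\Lambda_0$. Since $4K^2\Lambda_0\le L/3$, we obtain on $Q$
\[
|V-r|\le\eta_\bi+\sqrt{\Theta_\bi/3},\qquad
\Theta_\bi(p):=\frac L{2n}\sum_{j\notin\bi}\sum_{\omega=\pm1}b_j\,(1\wedge|V|^2)(p+S_j^\omega).
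\]
It follows that
\begin{align}
|V|^2&\le3|r|^2+3\eta_\bi^2+\Theta_\bi,\label{eq:p1}\\
1\wedge|V|^2&\le3(1\wedge|r|^2)+3\eta_\bi^2+\Theta_\bi,\label{eq:p2}\\
|r|^2&\le3|V|^2+3\eta_\bi^2+\Theta_\bi .\label{eq:p3}
\end{align}
By definition, $\nu_\bi(\Theta_\bi)=\frac Ln\sum_{j\notin\bi}\nu_{(\bi,j)}(1\wedge|V|^2)$. Hence
\begin{equation}\label{eq:tele}
\sum_{k=0}^n\Big(\frac Ln\Big)^k\sum_{\bi\in I_k}\nu_\bi(\Theta_\bi)=\pi_n(1\wedge|V|^2)<\infty .
\end{equation}
Integrate \eqref{eq:p1} for $k=0$, and \eqref{eq:p2} for $k\ge1$, against $(L/n)^k\nu_\bi$, and add. The quantity \eqref{eq:tele} appears on both sides and cancels. Thus, on $\Omega_n$ and for all $U$,
\begin{equation}\label{eq:key}
\|U-U^*\|^2\le3\ell_n(U)+3\pi_n\big(1\wedge|U-\Tc_nU|^2\big)+3Z_n .
\end{equation}
This implies \eqref{eq:second}. Summing \eqref{eq:p3} in the same way gives, on $\Omega_n$,
\begin{equation}\label{eq:key2}
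\widetilde\ell_n(U)\le3\|V\|^2+4\pi_n(|V|^2)+3Z_n .
\end{equation}

\paragraph{Step 4: the mean of $Z_n$.} The samples are exchangeable, $|I_k|\le n^k$, and $\sum_kL^k(1+k^2)c_k\le C$. So $\E Z_n\le C\eps_n$ will follow from
\begin{equation}\label{eq:goal}
\E\,\nu_\bi(\eta_\bi^2)\le C(1+k^2)\,c_k\,\eps_n\qquad\text{for }\bi=(1,\dots,k).
\end{equation}
The measure $\nu_\bi$ vanishes unless $w_1,\dots,w_k\le\theta$. In that case $R$ equals the quantity $R'$ defined in the same way from $\Hc\cap\{k+1,\dots,n\}$. By \eqref{eq:Gb} and $|U^*|\le C$, we then have $\eta_\bi(t,x)\le\eta'(t,x)+\eta''(t)$, where
\[
\eta'(p)=\Big|\frac1n\sum_{j>k}Y_j(p)\Big|+R',\qquad
\eta''(t)=\frac Cn\sum_{j\le k}\Big(\overline G_j(t)+\theta(1+|\xi_j|)\Big).
\]

Fix $p$. Since $\Tc U^*=U^*$, we have $\E Y_j(p)=-\E[\one_{w_j>n}A_jf_{U^*}(p)]$. By \eqref{eq:w} and \eqref{eq:Gb},
\[
|\E Y_j(p)|\le C\sqrt d/n,\qquad\E|Y_j(p)|^2\le Cd\kappa_n .
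\]
The $Y_j(p)$ are independent and $R'\le R$, so \eqref{eq:R} gives $\E\,\eta'(p)^2\le C\eps_n$. The field $\eta'$ is independent of $\nu_\bi$. By \eqref{eq:mean}, $\E\,\nu_\bi(\eta'^2)\le Cc_k\eps_n$.

The function $\eta''$ depends on $p$ only through $t$, and the time marginal of $\nu_\bi$ is determined by $\tau_1,\dots,\tau_k$. For each $t$,
\[
\E\big[\eta''(t)^2\mid\tau_1,\dots,\tau_k\big]\le\frac{Ck^2}{n^2}(d^2+\theta^2d)\le Ck^2\frac dn ,
\]
because $d\le n$. Hence $\E\,\nu_\bi(\eta''^2)\le Ck^2c_k\eps_n$, which proves \eqref{eq:goal}.

Finally, \eqref{eq:converse} follows from \eqref{eq:key2} and \eqref{eq:mean}. For \eqref{eq:oracle}, fix $U\in\mathcal F$. On $\Omega_n$, \eqref{eq:second} gives $\|\widehat U-U^*\|^2\le3\widetilde\ell_n(U)+3\delta+3Z_n$. Take expectations using \eqref{eq:converse} and Step 1, then take the infimum over $U$. \hfill$\square$

\subsection{Demonstration of Theorem \ref{th:main}, parts (i) and (ii)}\label{app:upper}

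\paragraph{Part (i).} Almost surely $\tau_*=\min_{i\le n}\tau_i>0$ and each $\overline G_i$ lies in $L^2(0,T)$. Fix such an outcome. All the functions $\Tc_nU$ are dominated by one element of $L^2(\nu)$, so $\ell_n(U)<\infty$ forces $U\in L^2(\nu)$.

The value of $\Tc_nU$ at time $t$ involves $U$ only at times in $[t+\tau_*,T)$. By backward induction on time strips of length $\tau_*$, the equation
\begin{equation}\label{eq:solve}
U=r+\Tc_nU
\end{equation}
has exactly one solution for each bounded $r$. The choice $r=0$ gives a zero of $\ell_n$.

The measure $\nu$ is equivalent to Lebesgue measure on $Q$, and translations preserve null sets. Passing to almost everywhere convergent subsequences and using dominated convergence, we see that $\Tc_n$ is continuous on $L^2(\nu)$. So $\{\ell_n<\delta\}$ is a nonempty open subset of $L^2(\nu)$, and the networks it contains are dense in it. This proves (i). The same argument with a fixed countable dense set shows that $\Ec_n(\delta)$ is measurable.

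\paragraph{Part (ii).} In view of \eqref{eq:key}, we have to compare $\pi_n$ with $\nu$. This is a question about Gaussian smoothed empirical measures, as in \cite{GGNP}, but here the smoothing variance ranges down to zero. We use the truncation argument familiar from soft covering and importance sampling \cite{Cuf,CD}, together with Hoeffding's representation of $U$-statistics \cite{Hoe}. Let $\gamma=2/d_*\le2/3$.

\begin{lemma}\label{lem:cover}
Let $n\ge d$ and $a>0$. There is a random variable $\Delta\ge0$ with $\E\Delta\le C(an)^{-\gamma}$ such that
\[
\pi_n(\psi)\le(C+a)\,\nu(\psi)+\Delta\qquad\text{simultaneously for all }\psi:Q\to[0,1].
\]
\end{lemma}

\noindent\emph{Proof.} Let $q_t$ be the density of $N(0,tI_d)$. For $\bi\in I_k$ and $\omega\in\{\pm1\}^k$, write $(\bar\tau,v)=\sum_{j\le k}S_{i_j}^{\omega_j}$ and
\[
h_{\bi,\omega}(s,y)=b_\bi\,\one_{\bar\tau<s}\,\frac{q_{s-\bar\tau}(y-v)}{q_s(y)} .
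\]
The average of $h_{\bi,\omega}$ over $\omega$ is $d\nu_\bi/d\nu$. Let $\bar h_k$ be the average over both $\bi\in I_k$ and $\omega$. Since $|I_k|\le n^k$, we have $d\pi_n/d\nu\le\sum_{k=1}^nL^k\bar h_k$. Set
\[
a_k=a(2L)^{-k},\qquad\Delta=\sum_{k=1}^nL^k\,\nu\big((\bar h_k-c_k-a_k)_+\big).
\]
The stated inequality holds because $\sum_kL^k(c_k+a_k)\le C+a$. It remains to bound $\E\Delta$.

Fix $k$ and let $m=\lfloor n/k\rfloor\ge n/(2k)$. From now on $h$, $b_\bi$, $\bar\tau$ and $v$ refer to $\bi=(1,\dots,k)$ and $\omega=(1,\dots,1)$. Given the $\tau_j$, the vector $v$ has law $N(0,\bar\tau I_d)$. Thus $\E h(s,y)=\E[b_\bi\one_{\bar\tau<s}]\le c_k$.

A permutation of $\{1,\dots,n\}$ defines $m$ disjoint consecutive $k$-tuples. For a fixed sign vector and a fixed $p$, the mean $\widehat h$ of the $m$ corresponding functions at $p$ is a mean of $m$ independent copies of $h(p)$. Averaging these means over all permutations and signs gives $\bar h_k(p)$.

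Split each copy according to whether it exceeds $ma_k$. Apply $(z-a_k)_+\le z^2/(4a_k)$ to the centred mean of the lower parts. By convexity of the positive part, at each $p$,
\[
\E(\bar h_k-c_k-a_k)_+\le\E(\widehat h-c_k-a_k)_+\le\frac{\E[h^2\one_{h\le ma_k}]}{4ma_k}+\E[h\one_{h>ma_k}]\le\E\Big[h\Big(1\wedge\frac h{ma_k}\Big)\Big].
\]
The measure $h\nu$ is $b_\bi$ times the translate of $\nu$ by $(\bar\tau,v)$, restricted to $Q$. Therefore, with $W$ independent of the samples,
\begin{equation}\label{eq:exc}
\E\,\nu\big((\bar h_k-c_k-a_k)_+\big)\le\frac1T\int_0^T\E\Big[b_\bi\one_{t+\bar\tau<T}\Big(1\wedge\frac{h(t+\bar\tau,W_t+v)}{ma_k}\Big)\Big]dt .
\end{equation}
When $t+\bar\tau<T$,
\[
h(t+\bar\tau,W_t+v)\le b_\bi\Big(\frac Tt\Big)^{d/2}e^{\chi},\qquad\chi=\frac{|W_t+v|^2}{2(t+\bar\tau)}-\frac{|W_t|^2}{2t}.
\]
Given the $\tau_j$, the vectors $(W_t+v)/\sqrt{t+\bar\tau}$ and $W_t/\sqrt t$ are standard Gaussian with correlation $\varrho=\sqrt{t/(t+\bar\tau)}$. Their sum and difference are independent, with covariances $2(1\pm\varrho)I_d$. So $\chi$ has the conditional law of $\sqrt{1-\varrho^2}\;\xi'\cdot\xi''$, where $\xi',\xi''$ are standard Gaussian vectors, independent of each other and of the samples. The right side of \eqref{eq:exc} is thus at most
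\[
\E\Big[b_\bi\one_{\bar\tau<T}\int_0^1\big(1\wedge Ms^{-d/2}\big)\,ds\Big],\qquad M=\frac{b_\bi\,e^{|\xi'\cdot\xi''|}}{ma_k}.
\]
We now use the two bounds
\[
\int_0^1\big(1\wedge Ms^{-d/2}\big)ds\le\int_0^\infty\big(1\wedge Ms^{-1/\gamma}\big)ds=\frac{M^\gamma}{1-\gamma}\le3M^\gamma,
\qquad
\E e^{\gamma|\xi'\cdot\xi''|}\le2(1-\gamma^2)^{-d/2}\le7 .
\]
The second one holds because $-\frac d2\log(1-\gamma^2)\le\frac{9}{10}d\gamma^2\le\frac65$. This is where the constant becomes independent of $d$.

Next, $w_j^\gamma\le(1+w_j)^{2/3}\le C\tau_j^{-1/3}$ when $\tau_j<T$. So \eqref{eq:dir} with exponent $1/6$ gives $\E[b_\bi^{1+\gamma}\one_{\bar\tau<T}]\le C^k/\Gamma(1+k/6)$. Finally $(ma_k)^{-\gamma}\le2k(2L)^k(an)^{-\gamma}$. Altogether,
\[
\E\Delta\le(an)^{-\gamma}\sum_{k\ge1}\frac{42\,k\,(2L^2C)^k}{\Gamma(1+k/6)}\le C(an)^{-\gamma}.\tag*{$\square$}
\]

We can now prove \eqref{eq:upper}. If $n<d$, then $\eps_n>1$ and there is nothing to prove. Otherwise, apply Lemma~\ref{lem:cover} to $\psi=1\wedge|U-\Tc_nU|^2$ in \eqref{eq:key}. This gives
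\[
\Ec_n(\delta)\le\one_{\Omega_n^c}+3(1+C+a)\delta+3\Delta+3Z_n,
\]
so that $\E\,\Ec_n(\delta)\le C(\delta+a\delta+(an)^{-\gamma}+\eps_n)$. Choose $a=\delta^{-1}(\delta/n)^{\gamma/(1+\gamma)}$. Then $a\delta=(an)^{-\gamma}=(\delta/n)^{2/(d_*+2)}$. \hfill$\square$

\subsection{Demonstration of Theorem \ref{th:main}, part (iii)}\label{app:lower}

We give one example, with $g=0$, for each of the three terms. The example that corresponds to the largest term yields \eqref{eq:lower}. By part (i), we may use Borel functions instead of networks.

\paragraph{The term $\delta$.} Take $f=0$. A constant $U$ with $|U|^2=\delta/2$ has loss and squared error equal to $\delta/2$.

\paragraph{The term $(\delta/n)^{2/(d+2)}$.} Take $f=K\tanh y$, so that $U^*=0$. Let $\vartheta=(8e)^{-1}(\delta/n)^{2/(d+2)}<1/4$, and define
\[
Q_0=[0,\vartheta T)\times\{|x|^2\le2d\vartheta T\},\qquad J=\{i\le n:T/4\le\tau_i\le T/2\},\qquad\Sc=\bigcup_{i\in J,\ \omega=\pm1}(Q_0+S_i^\omega).
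\]
Markov's inequality gives $\nu(Q_0)\ge\vartheta/2$. The set $\Sc$ lies in $[T/4,T)\times\R^d$, where the density of $\nu$ is at most $T^{-1}(\pi T/2)^{-d/2}$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Hence
\begin{equation}\label{eq:small}
\nu(\Sc)\le2n\vartheta\,(8e\vartheta)^{d/2}=\frac\delta{4e}.
\end{equation}
Let $U=(y,z)$ solve \eqref{eq:solve} with $r=(\one_\Sc,0)$. Then $\ell_n(U)=\nu(\Sc)<\delta$, and
\[
y(p)=\one_\Sc(p)+\frac K{2n}\sum_{i=1}^n\sum_{\omega=\pm1}\frac{\tanh y(p+S_i^\omega)}{\rho(\tau_i)} .
\]
Backward induction shows that $y\ge\one_\Sc\ge0$. If $p\in Q_0$ and $i\in J$, then $p+S_i^\omega\in\Sc$. So $y\ge c|J|/n$ on $Q_0$, and $\|U-U^*\|^2\ge c\vartheta(|J|/n)^2$, where we may take $c\le1$. Since $\E(|J|/n)^2\ge\Pb(T/4\le\tau_1\le T/2)^2$, we get $\E\,\Ec_n(\delta)\ge c\vartheta$. We also get $\nu(f_U)\ge c\vartheta|J|/n$, which proves the last claim of Remark~\ref{rem:post}.

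The same construction shows why $f$ must be bounded. Take $f=Ky$ and suppose $J\ne\emptyset$. Let $\vartheta\in(0,1/4)$ be arbitrary, and take $r=(M\one_\Sc,0)$ with $M=(\delta/(2\nu(\Sc)))^{1/2}$. The loss is $\delta/2$, and $\|U\|^2\ge cM^2\vartheta n^{-2}$. By the inequality in \eqref{eq:small}, this tends to infinity as $\vartheta\to0$.

\paragraph{The term $\eps_n$.} We use the following consequence of the Paley--Zygmund inequality: if $M\ge0$ and $\E M^2\le C_0(\E M)^2$, then
\begin{equation}\label{eq:pz}
\E[1\wedge M]\ge\frac{1\wedge\E M}{8C_0}.
\end{equation}
Take $f=K\sin(mx_1)$ with $m=2\sqrt{n/T}$. Then $\Tc_nU$ does not depend on $U$. Call it $(y,z)$; this function has zero loss, and its expectation is $U^*$. For $2\le j\le d$,
\[
z_j(t,x)=\frac{K\cos(mx_1)}n\sum_{i=1}^n\one_{\tau_i<T-t}\,w_i\sin(m\sqrt{\tau_i}\,\xi_{i,1})\,\xi_{i,j} .
\]
These components are centred, so $\Ec_n(\delta)\ge1\wedge M$ with $M=\sum_{j=2}^d\|z_j\|^2$.

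Let $\mathcal G$ be the $\sigma$-field generated by the $\tau_i$ and the $\xi_{i,1}$. Given $\mathcal G$, $M$ is the squared norm of a centred Gaussian vector, so $\E[M^2|\mathcal G]\le3\,\E[M|\mathcal G]^2$. The function $\cos^2(mx_1)$ has mean at least $1/2$ under every centred Gaussian law. Restricting to $t<T/2$, we find
\[
\E[M|\mathcal G]\ge\frac{K^2(d-1)}{4n}\,M',\qquad
M'=\frac1n\sum_{i=1}^n\one_{T/(4n)\le\tau_i\le T/2}\;w_i^2\sin^2(m\sqrt{\tau_i}\,\xi_{i,1}).
\]
For $s\ge T/(4n)$ we have $\E\sin^2(m\sqrt s\,\xi_{1,1})=\frac12(1-e^{-2m^2s})\ge\frac13$. Therefore
\[
\E M'\ge c\int_{T/(4n)}^{T/2}s^{-\alpha}ds\ge c\kappa_n .
\]
The $n$ terms averaged in $M'$ are i.i.d.\ and bounded by $Cn$, so $\E M'^2\le(\E M')^2+C\,\E M'\le C(\E M')^2$. Apply \eqref{eq:pz} first to $M$ conditionally on $\mathcal G$, and then to $K^2(d-1)M'/(4n)$. This gives $\E\,\Ec_n(\delta)\ge c(1\wedge\eps_n)$. \hfill$\square$

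\subsection{Demonstration of Proposition \ref{prop:var}}\label{app:var}

We use the following standard consequences of Assumption~\ref{ass:var}. The fields $\Phi^i$ and $N^i$ have jointly measurable versions such that, almost surely, every $\Phi^i_s$ is a diffeomorphism of $\R^{1+d}$ \cite[Chapter 4]{Kun}. By ellipticity, $\nu$ has a Lebesgue density. By the Burkholder--Davis--Gundy inequality, $\E|X^i_s-x|^4\le Cs^2$ and $\E|N^i_s(p)|^4\le Cs^{-2}$, uniformly in $p$ and in $s\le T$. It follows that
\[
\sup_p\E|G_1(p)|^2\le C,\qquad\sup_p\E\big[|H_1(p)|^2\mid\tau_1\big]\le C\quad\text{on }\{\tau_1<T\}.
\]
Define
\[
P_n\psi=\frac1n\sum_{i=1}^nw_i\,\psi\circ\Phi^i_{\tau_i},\qquad M_n=\frac1n\sum_{i=1}^nw_i|H_i|^2,\qquad\bar w_n=\frac1n\sum_{i=1}^nw_i .
\]
Let $P\psi=\E P_1\psi$ and $M=\E M_1$, and put $\overline M=\sup_QM<\infty$. The Cauchy--Schwarz inequality gives $|\E A_1\varphi|^2\le\overline MP(\varphi^2)$, and \eqref{eq:beta} still holds by the Markov property. Choose $\beta$ with $\overline MK^2\sqrt{\pi/\beta}=1/4$. Existence and uniqueness of $U^*$ follow as in Section~\ref{app:exact}.

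In a separable Banach space, the means of i.i.d.\ variables with integrable norm converge almost surely to their expectation \cite[Corollary 7.10]{LT}. We apply this three times.
\begin{itemize}
\item In $L^2(\nu)$, we have $\E\|G_1+A_1f_{U^*}\|\le C(1+\E w_1)<\infty$. Hence $\|\Tc_nU^*-U^*\|\to0$.
\item In $L^1(\nu)$, we get $\nu(|M_n-M|)\to0$.
\item The measure $\psi\mapsto w_i\,\nu^\beta(\psi\circ\Phi^i_{\tau_i})$ on $Q$ has a Lebesgue density, given by the change of variables formula. These densities are i.i.d.\ in $L^1(Q)$, with norm at most $e^{\beta T}w_i$. Hence
\[
\Delta_n:=\sup_{0\le\psi\le1}|\nu^\beta(P_n\psi)-\nu^\beta(P\psi)|\to0 .
\]
\end{itemize}
We also have $\bar w_n\to2\sqrt T$. Let $U$ be arbitrary and $\varphi=f_U-f_{U^*}$. Since $|\varphi|\le2K$,
\[
|\Tc_nU-\Tc_nU^*|^2\le M_nP_n(\varphi^2)\le\overline MP_n(\varphi^2)+4K^2\bar w_n|M_n-M| .
\]
Integrating against $\nu^\beta$ and using \eqref{eq:beta}, we obtain
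\[
\|\Tc_nU-\Tc_nU^*\|_\beta^2\le\tfrac14\|U-U^*\|_\beta^2+4K^2\big(\overline M\Delta_n+\bar w_n\nu^\beta(|M_n-M|)\big).
\]
Therefore $\|\Tc_nU-U^*\|_\beta\le\frac12\|U-U^*\|_\beta+o_n'$, where $o'_n$ does not depend on $U$ and tends to zero almost surely. The triangle inequality gives
\[
\tfrac12\|U-U^*\|_\beta-o'_n\le\|U-\Tc_nU\|_\beta\le\tfrac32\|U-U^*\|_\beta+o'_n .
\]
The norms $\|\cdot\|_\beta$ and $\|\cdot\|$ are equivalent, and the result follows. \hfill$\square$

\begin{thebibliography}{BDF+26}\small
\bibitem[AKY20]{AKY} A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[BS13]{BS} C. Bender, J. Steiner. A posteriori estimates for backward SDEs. \emph{SIAM/ASA J. Uncertain. Quantif.} 1, 2013.
\bibitem[BDF+26]{BDFJK} T. Beretti, T. Do, A. Fern\'andez-Hern\'andez, A. Jentzen, B. Kuckuck. Polynomial tractability through nonlinear Monte Carlo: Gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.
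\bibitem[CMW19]{CMW} Q. Chan-Wai-Nam, J. Mikael, X. Warin. Machine learning for semi linear PDEs. \emph{J. Sci. Comput.} 79, 2019. Statement numbers refer to arXiv:1809.07609.
\bibitem[CD18]{CD} S. Chatterjee, P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem[CIM26]{CIM} X. Chen, E. S. Isik, J. Milz. Asymptotic analysis of empirical dynamic programming in infinite-horizon stochastic optimal control. arXiv:2607.21520.
\bibitem[Cuf13]{Cuf} P. Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem[EPQ97]{EPQ} N. El Karoui, S. Peng, M.-C. Quenez. Backward stochastic differential equations in finance. \emph{Math. Finance} 7, 1997.
\bibitem[EL94]{EL} K. D. Elworthy, X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125, 1994.
\bibitem[GPW22]{GPW} M. Germain, H. Pham, X. Warin. Approximation error analysis of some deep backward schemes for nonlinear PDEs. \emph{SIAM J. Sci. Comput.} 44, 2022.
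\bibitem[GRS26]{GRS} E. Gobet, A. Richou, C. Shardul. Numerical approximation of Markovian BSDEs in infinite horizon and elliptic PDEs. arXiv:2604.24392.
\bibitem[GGNP20]{GGNP} Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Trans. Inform. Theory} 66, 2020.
\bibitem[HMT11]{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53, 2011.
\bibitem[HHLZ24]{HHLZ} J. Han, W. Hu, J. Long, Y. Zhao. Deep Picard iteration for high-dimensional nonlinear PDEs. arXiv:2409.08526.
\bibitem[HL20]{HL} J. Han, J. Long. Convergence of the deep BSDE method for coupled FBSDEs. \emph{Probab. Uncertain. Quant. Risk} 5, 2020.
\bibitem[Hoe63]{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
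\bibitem[Hor91]{Hor} K. Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 1991.
\bibitem[HPW20]{HPW} C. Hur\'e, H. Pham, X. Warin. Deep backward schemes for high-dimensional nonlinear PDEs. \emph{Math. Comp.} 89, 2020.
\bibitem[Kun90]{Kun} H. Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem[LT91]{LT} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MS25]{MS} J. Milz, A. Shapiro. Central limit theorems for sample average approximations in stochastic optimal control. arXiv:2508.01942.
\bibitem[Mun07]{Mun} R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J. Control Optim.} 46, 2007.
\end{thebibliography}

\end{document}
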